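# Contrastive Learning with a Stale Cache: Normalization and Optimal Encoder Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many encoder evaluations are needed to find an $\epsilon$-stationary point of the full softmax (InfoNCE) loss on $n$ pairs. Full-batch gradient descent uses $O(n/\epsilon^2)$ evaluations. The small-batch guarantees known to us either pay a factor exponential in the range of the logits or rely on a cache whose staleness biases the gradient. For fixed regularity constants and initial gap, and for $\epsilon\lesssim 1/\log n$, we show that the optimal number is

$$\Theta\left(\frac{\sqrt n}{\epsilon^2}+\frac{n}{\epsilon\log(e+n\epsilon^2)}\right).$$

The upper bound adapts an idea from normalized error feedback under $(L_0,L_1)$-smoothness. Normalized steps certify in advance how stale each cached exponential can be, and this certificate turns the cache into an exact sampler. The lower bound holds for all randomized algorithms. With cached Jacobians, the leading term as $\epsilon\to0$ does not deteriorate at low temperature. Finally, we obtain the optimal oracle complexity of finite sums of $(L_0,L_1)$-smooth functions without a heterogeneity assumption.

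## 1 Introduction

Dense retrievers and image–text models are trained by pushing each query toward its own key and away from all other keys (Karpukhin et al., 2020; Radford et al., 2021). The loss of a single query involves a softmax over the whole dataset. Its exact gradient therefore requires running the encoder on every item.

A common remedy is to store all embeddings, sample negatives from the stored values, and rebuild the store from time to time (Guu et al., 2020; Xiong et al., 2021; Lindgren et al., 2021). Each rebuild costs a pass over the data. If the stale softmax is simply substituted for the true one, the bias grows with the distance travelled since the last rebuild. Keeping this bias below $\epsilon$ calls for a rebuild after every $O(\epsilon)$ units of distance, which is as often as gradient descent makes a pass.

The difficulty is that a partition function is a sum of exponentials. Its terms have no global smoothness constant, and a few of them can carry almost all of the gradient. Khirirat et al. (2024) met the same difficulty in communication compression for sums of $(L_0,L_1)$-smooth functions. They resolved it with two observations. Normalization fixes the step length, which controls the drift of the stale memory kept for each component. In addition, the sum of the components' gradient norms is controlled by the function value, so the components need not resemble each other.

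Both observations apply to softmax training, where the memory is the cache and the function value is the partition function. We use them to answer the following question: *how many encoder evaluations does softmax training need, and how often must the cache be rebuilt?*

### 1.1 Contributions

Below, the logits are $G$-Lipschitz and $L$-smooth with $L\le G^2$, and $\Delta$ is the initial gap.

- **A cache without bias.** We give a normalized momentum method, ‖Cache‖, whose cache holds only embeddings. It improves on gradient descent by a factor of up to $\min\{\sqrt n,\ (G/\epsilon)\log(e+n\epsilon^2/G^2)\}$ and needs no bound on the logits.

- **Extension to low temperatures.** A variant with cached Jacobians, ‖Cache-J‖, replaces $G^2$ by $L$ in the $\epsilon^{-2}$ term.

- **A matching lower bound.** The dependence on $n$, $\epsilon$ and $\Delta$ is optimal among all randomized algorithms. The dependence on $G$ and $L$ is also optimal, except possibly when $G^2\gg L$ and $L/G<\epsilon\sqrt n<G^3/L$. In that window our bounds differ by a factor of at most $O(G^2/L)$.

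- **Finite sums under generalized smoothness.** After taking a logarithm, the problem class of Khirirat et al. (2024) becomes a softmax problem. This gives matching upper and lower bounds on its oracle complexity.

| Method | Encoder calls | Needs bounded logits |
|---|---|---|
| Gradient descent | $nG^2\Delta/\epsilon^2$ | No |
| SOX (Wang and Yang, 2022) | $n/\epsilon^4$ † | Yes |
| MSVR (Jiang et al., 2022) | $\min\{n/\epsilon^3,\ n^{3/2}/\epsilon^2\}$ † | Yes |
| **‖Cache‖, new** (Theorem 1) | $\frac{\sqrt nG^2\Delta}{\epsilon^2}+\frac{nG\Delta}{\epsilon\log(e+n\epsilon^2/G^2)}$ | No |
| **‖Cache-J‖, new** (Theorem 2) | $\frac{\sqrt nL\Delta}{\epsilon^2}+\frac{nG\Delta}{\epsilon}$ | No |
| **Lower bound for $L=G^2$, new** (Theorem 3) | $\frac{\sqrt nG^2\Delta}{\epsilon^2}+\frac{nG\Delta}{\epsilon\log(e+n\epsilon^2/G^2)}$ | n/a |

*Table 1. Calls needed to reach $\mathbb E\|\nabla F\|\le\epsilon$, up to constants and an additive $n$. † Constant batch size, with the other parameters suppressed. The suppressed factors grow exponentially with the range of the logits.*

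## 2 Related Works

**Small-batch contrastive learning.** Yuan et al. (2022), Wang and Yang (2022) and Jiang et al. (2022) track each partition function by a running estimate built from uniformly drawn negatives. Yau et al. (2024) obtain an $\epsilon^{-4}$ rate by drawing negatives from a Metropolis–Hastings chain. These guarantees depend on variance or mixing bounds that are exponential in the range of the logits. Lindgren et al. (2021) analyze SGD with negatives drawn from a stale cache and bound the resulting bias. We know of no earlier tight complexity bound for this loss.

**Softmax inside a ball.** The closest technical precedent is convex. To minimize a maximum of convex losses, Carmon et al. (2021) sample from the softmax at the center of a small ball. Asi et al. (2021) correct these samples by rejection, and our sampler is theirs. Their radius keeps the weights within a constant factor, whereas our optimal method lets them drift by a polynomial factor. The model used by ‖Cache-J‖ is that of the prox-linear method (Drusvyatskiy and Paquette, 2019).

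**Normalization and variance reduction.** Our descent inequality extends those of Cutkosky and Mehta (2020) and Khirirat et al. (2024). The recursive estimators follow SARAH, SPIDER and STORM (Nguyen et al., 2017; Fang et al., 2018; Cutkosky and Orabona, 2019), and SPIDER also normalizes its steps. Papini et al. (2018) use importance weights for variance reduction under a moving distribution. Our weights contain an unknown ratio of partition functions, which we estimate with a second sample. Under the $(L_0,L_1)$-smoothness of Zhang et al. (2020), the variance reduction results of Reisizadeh et al. (2023) and Chen et al. (2023) assume that the components are controlled by the gradient of their average.

**Lower bounds.** We use hidden chains (Carmon et al., 2020) and a smoothed indicator of progress (Arjevani et al., 2023). Carmon et al. (2021) hide the links of a convex chain among many losses. The factor $\sqrt n$ is familiar from ordinary finite sums (Woodworth and Srebro, 2016; Fang et al., 2018; Zhou and Gu, 2019), and we claim no priority for that phenomenon. The new part of our construction is a hidden set of keys that gains softmax weight only when its link is reached.

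## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for Euclidean and operator norms. The symbols $O$, $\Omega$, $\Theta$ and $\lesssim$ hide absolute constants. We set $g/\|g\|=0$ when $g=0$.

**Problem formulation.** Let $u_i,v_i:\mathbb R^d\to\mathbb R^{d'}$ be the embeddings of query $i$ and key $i$, as differentiable functions of the model parameters. We minimize

$$F(x)=\frac1n\sum_{i=1}^n\log Z_i(x),\qquad Z_i(x)=\sum_{j=1}^n e^{s_{ij}(x)},\qquad s_{ij}=\langle u_i,v_j-v_i\rangle. \tag{1}$$

With $p_{ij}=e^{s_{ij}}/Z_i$, we have $\nabla F=\frac1n\sum_{i,j}p_{ij}\nabla s_{ij}$. We write $p_i(x)$ for the distribution $(p_{ij}(x))_{j\in[n]}$.

An *encoder call* returns the value and Jacobian of one $u_i$ or one $v_j$ at one point. We seek a random $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ and count the expected number of calls. Arithmetic on stored values is not counted.

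**Assumptions.**

**Assumption 1 (Initial Gap).** $F(x^0)-\inf F\le\Delta$.

**Assumption 2 (Lipschitz and Smooth Logits).** Each $s_{ij}$ is $G$-Lipschitz and has an $L$-Lipschitz gradient, where $0<L\le G^2$.

The condition $L\le G^2$ can always be met by increasing $G$. Since $\|\nabla F\|\le G$, we assume $\epsilon\le G$ throughout. Assumption 2 gives $\sum_j\|\nabla e^{s_{ij}}\|\le GZ_i$, which is the analogue of Lemma 2 of Khirirat et al. (2024).

For example, take unit-norm encoders that are $G_e$-Lipschitz with $L_e$-Lipschitz Jacobians, and divide the logits by a temperature $\tau$. The logits are then $(4G_e/\tau)$-Lipschitz and $(4(L_e+G_e^2)/\tau)$-smooth.

## 4 Normalized Momentum with Cached Embeddings (‖Cache‖)

A cache built at a point $z$ predicts the logits at $x$ by $\hat s_{ij}(x)=s_{ij}(z)$. After at most $T$ normalized steps of length $\gamma$, every prediction is within $\lambda=GT\gamma$ of the truth. The following routine then returns an exact sample from $p_i(x)$.

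> **Sample$(i,x)$.** Draw $j$ with probability proportional to $e^{\hat s_{ij}(x)}$. Accept it with probability $e^{s_{ij}(x)-\hat s_{ij}(x)-\lambda}$. Otherwise repeat.

> **Algorithm 1: ‖Cache‖**
>
> **Input:** $x^0$, stepsize $\gamma$, momentum $\eta$, epoch length $T$, batch size $b$, tolerance $\lambda$, iteration count $K$.
>
> For $k=0,\dots,K-1$:
>
> 1. If $T$ divides $k$, set $z=x^k$, cache all embeddings at $z$, and set $g^k=\nabla F(z)$.
> 2. Otherwise set $g^k=(1-\eta)g^{k-1}+\bar D$, where $\bar D$ is the mean of $b$ independent copies of
> $$D=\nabla s_{ij}(x^k)-(1-\eta)\,e^{\delta_l-\delta_j}\,\nabla s_{ij}(x^{k-1}).$$
> Here $i$ is uniform on $[n]$, the indices $j=\mathrm{Sample}(i,x^k)$ and $l=\mathrm{Sample}(i,x^{k-1})$ are independent given $i$, and $\delta_a=s_{ia}(x^k)-s_{ia}(x^{k-1})$.
> 3. Set $x^{k+1}=x^k-\gamma g^k/\|g^k\|$.
>
> **Output:** $\hat x$ drawn uniformly from $x^1,\dots,x^K$.

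Algorithm 1 needs only forward passes and vector–Jacobian products. Step 1 uses $4n$ calls: it computes all embeddings, differentiates $F$ with respect to them, and backpropagates through each one (Gao et al., 2021).

**Theorem 1 (Convergence of ‖Cache‖).** *Let Assumptions 1 and 2 hold. Set $\kappa=\lceil26G/\epsilon\rceil$ and*

$$\eta=\frac1\kappa,\qquad\gamma=\frac1{\kappa G},\qquad K=\left\lceil\frac{2\Delta}{\gamma\epsilon}\right\rceil,\qquad T=\begin{cases}\lceil\sqrt n\,\rceil,&n\le\kappa^2,\\ \lfloor\kappa(1+\frac14\log\frac n{\kappa^2})\rfloor,&n>\kappa^2.\end{cases}$$

*With $b=\min\{T,\kappa\}$ and $\lambda=T/\kappa$, Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Its expected number of calls is*

$$O\left(n+\frac{\sqrt n\,G^2\Delta}{\epsilon^2}+\frac{nG\Delta}{\epsilon\log(e+n\epsilon^2/G^2)}\right).$$

**Comparison with gradient descent.** When $n>\kappa^2$, one rebuild serves for a distance of order $\lambda/G$. Gradient descent makes a pass for every distance of order $\epsilon/G^2$. By the end of an epoch the cached weights may be wrong by a factor of order $(n/\kappa^2)^{1/4}$. This slows the sampler but introduces no bias.

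## 5 Normalized Steps with Cached Jacobians (‖Cache-J‖)

At low temperature $G^2\gg L$, so most of the curvature comes from the softmax. This part can be handled without encoder calls if the cache also holds Jacobians. Define the linear predictions and the convex model

$$\hat s_{ij}(x)=s_{ij}(z)+\langle\nabla s_{ij}(z),x-z\rangle,\qquad \hat F(x)=\frac1n\sum_i\log\sum_je^{\hat s_{ij}(x)}. \tag{2}$$

We estimate $\nabla(F-\hat F)$ with a randomly truncated geometric series, a standard device for reciprocals (Lyne et al., 2015). Draw $\omega=(i,J,j_0,\dots,j_J)$ as follows. The query $i$ is uniform, and independently $\Pr(J=a)=2^{-a-1}$ for $a\ge0$. The keys $j_0,\dots,j_J$ are independent draws from $p_i(z)$. Put

$$\delta_a(x)=s_{ij_a}(x)-s_{ij_a}(z),\qquad \hat\delta_a(x)=\hat s_{ij_a}(x)-s_{ij_a}(z),$$

$$W(\delta)=2^{J+1}e^{\delta_0}\prod_{a=1}^J(1-e^{\delta_a}),\qquad h(x;\omega)=W(\delta(x))\nabla s_{ij_0}(x)-W(\hat\delta(x))\nabla s_{ij_0}(z).$$

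> **Algorithm 2: ‖Cache-J‖**
>
> **Input:** $x^0,\gamma,T,K$.
>
> For $k=0,\dots,K-1$:
>
> 1. If $T$ divides $k$, set $z=x^k$, cache all embeddings and Jacobians at $z$, and set $g^k=0$.
> 2. Otherwise set $g^k=g^{k-1}+\frac1T\sum_{a=1}^T[h(x^k;\omega_a)-h(x^{k-1};\omega_a)]$, with fresh independent $\omega_a$.
> 3. Let $x^{k+1}$ minimize $\hat F(x)+\langle g^k,x\rangle$ over $\|x-x^k\|\le\gamma$.
>
> **Output:** $\hat x$ drawn uniformly from $x^1,\dots,x^K$.

Step 3 is an implicit normalized step. To state the remaining results, define

$$\Lambda=\log\left(e+\frac{n\epsilon^2}L\right),\qquad r_\star=\max\left\{\frac\Lambda G,\sqrt{\frac\Lambda L}\right\},\qquad Q_\star=n+\frac{\sqrt n\,L\Delta}{\epsilon^2}+\frac{n\Delta}{\epsilon\,r_\star}.$$

**Theorem 2 (Convergence with cached Jacobians).** *Let Assumptions 1 and 2 hold.*

*(a) Set*

$$\gamma=\min\left\{\frac{\epsilon}{105L},\frac1{5G}\right\},\qquad T=\min\left\{\lceil\sqrt n\,\rceil,\left\lfloor\frac1{5G\gamma}\right\rfloor\right\},\qquad K=\left\lceil\frac{2\Delta}{\gamma\epsilon}\right\rceil.$$

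*Then Algorithm 2 satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ using $O(n+\sqrt nL\Delta/\epsilon^2+nG\Delta/\epsilon)$ calls in expectation.*

*(b) Suppose $\epsilon\sqrt n\ge G^3/L$. Then Algorithm 1, run with the predictions (2) and the parameters in Appendix C, satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ using $O(n+n\Delta/(\epsilon r_\star))$ calls in expectation.*

For unit-norm encoders, let $\epsilon'=\tau\epsilon$ and $\Delta'=\tau\Delta$ be the accuracy and gap of the rescaled loss $\tau F$. The $\epsilon^{-2}$ term in (a) is then $O(\sqrt n(L_e+G_e^2)\Delta'/\epsilon'^2)$, which does not involve $\tau$. Storing Jacobians is impractical for large models, so Theorem 2 is mainly a statement about oracle complexity.

## 6 Lower Bound

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $0<L\le G^2$, and suppose*

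$$\epsilon\log n\le c\sqrt L\,\min\{1,\Delta\},\qquad\Delta\le\min\{\sqrt n,\sqrt L/\epsilon\}. \tag{3}$$

*Consider a randomized algorithm that achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every instance of (1), in every dimension, that satisfies Assumptions 1 and 2. On some such instance it makes $\Omega(Q_\star)$ calls in expectation.*

Under (3), the encoder complexity is therefore $\Theta(Q_\star)$ in each of three cases:

- $G^2=O(L)$, by Theorem 1;
- $\epsilon\sqrt n\le L/G$, by Theorem 2(a);
- $\epsilon\sqrt n\ge G^3/L$, by Theorem 2(b).

In every case, the bound of Theorem 1 is $O(Q_\star G^2/L)$.

In the hard instance, each new descent direction is split among a hidden set of $m$ keys. These keys cannot be identified until the previous direction has been followed. Their logits then rise by about $\log(n/m)$, and finding a constant fraction of them takes $\Omega(n)$ calls. The distance needed for this rise is of order $r_\star$.

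The instance uses unnormalized scalar embeddings. Its logits are $O(\Delta+\log n)$ on the initial sublevel set, but they are not globally bounded.

## 7 Finite Sums under Generalized Smoothness

Let $f=\frac1n\sum_jf_j$, where each $f_j\ge0$ is differentiable and satisfies

$$\|\nabla f_j(x)-\nabla f_j(y)\|\le\Big(L_0+L_1\sup_{w\in[x,y]}\|\nabla f_j(w)\|\Big)\|x-y\|$$

with $L_0,L_1>0$. This is the class of Khirirat et al. (2024), after subtracting a known lower bound from each component. Here a call returns $f_j(x)$ and $\nabla f_j(x)$.

**Corollary 1.** *Let $f(x^0)+L_0/L_1^2\le H$ and $f(x^0)-\inf f\le\Delta\le H$. One can find $\hat x$ such that $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $3/4$, using in expectation*

$$O\left(n+\frac{\sqrt n\,L_1^2H\Delta}{\epsilon^2}+\frac{nL_1\Delta}{\epsilon\log\big(e+n\epsilon^2/(L_1H)^2\big)}\right)$$

*calls. This is optimal on the class when $n$ is even, $H\ge2L_0/L_1^2$ and $\epsilon\log n\le cL_1\Delta/3$.*

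Thus the $\sqrt n$ speedup of variance reduction survives arbitrary heterogeneity up to $n\approx(L_1H/\epsilon)^2$. Beyond that size, the best possible speedup over full gradients grows only logarithmically in $n$.

## 8 Conclusion and Future Works

Normalization lets a stale cache serve as an exact sampler, and the resulting trade-off between rebuilding and sampling is optimal in $n$, $\epsilon$ and $\Delta$.

Three questions remain. The first is the exact dependence on $G^2/L$ in the window $L/G<\epsilon\sqrt n<G^3/L$. The second is a lower bound for unit-norm embeddings, where uniform sampling becomes competitive at high temperature. The third is the cost of arithmetic on the cache, which our model does not count and which is quadratic in $n$ for each exact gradient.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
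- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.
- Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. *ICML*, 2023.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
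- L. Gao, Y. Zhang, J. Han, J. Callan. Scaling deep contrastive learning batch size under memory limited setup. *RepL4NLP*, 2021.
- K. Guu et al. REALM: Retrieval-augmented language model pre-training. *ICML*, 2020.
- W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. *NeurIPS*, 2022.
- V. Karpukhin et al. Dense passage retrieval for open-domain question answering. *EMNLP*, 2020.
- S. Khirirat, A. Sadiev, A. Riabinin, E. Gorbunov, P. Richtárik. Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum. arXiv:2410.16871, 2024.
- E. Lindgren, S. Reddi, R. Guo, S. Kumar. Efficient training of retrieval models using negative cache. *NeurIPS*, 2021.
- A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann, D. Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.*, 2015.
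- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, M. Restelli. Stochastic variance-reduced policy gradient. *ICML*, 2018.
- A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- A. Reisizadeh, H. Li, S. Das, A. Jadbabaie. Variance-reduced clipping for non-convex optimization. arXiv preprint, 2023.
- B. Wang, T. Yang. Finite-sum coupled compositional stochastic optimization: Theory and applications. *ICML*, 2022.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- L. Xiong et al. Approximate nearest neighbor negative contrastive learning for dense text retrieval. *ICLR*, 2021.
- C.-Y. Yau, H.-T. Wai, P. Raman, S. Sarkar, M. Hong. EMC²: Efficient MCMC negative sampling for contrastive learning with global convergence. *ICML*, 2024.
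- Z. Yuan et al. Provable stochastic optimization for global contrastive learning: Small batch does not harm performance. *ICML*, 2022.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. *ICLR*, 2020.
- D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

## Appendix A: Lemmas

**Lemma 1.** *Under Assumption 2, $F$ is $2G^2$-smooth.*

*Proof.* The derivative of the softmax in a direction $\delta$ has $\ell_1$-norm $\mathbb E_p|\delta_j-\mathbb E_p\delta|\le\|\delta\|_\infty$. Hence $\|p_i(x)-p_i(y)\|_1\le G\|x-y\|$. It follows that $\sum_jp_{ij}\nabla s_{ij}$ is $(L+G^2)$-Lipschitz. ∎

**Lemma 2.** *Let $F=\hat F+R$ with $\hat F$ convex and differentiable. Let $x^+$ minimize $\hat F+\langle g,\cdot\rangle$ over the ball of radius $\gamma$ around $x$. If $\nabla R$ is $M$-Lipschitz on $[x,x^+]$, then*

$$F(x^+)\le F(x)-\gamma\|\nabla F(x^+)\|+2\gamma\|g-\nabla R(x)\|+\tfrac32M\gamma^2.$$

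*Proof.* Put $w=\nabla\hat F(x^+)+g$ and $E=\|g-\nabla R(x)\|$. Optimality gives $\langle w,x^+-x\rangle=-\gamma\|w\|$. By convexity of $\hat F$ and smoothness of $R$,

$$F(x^+)-F(x)\le\langle\nabla\hat F(x^+)+\nabla R(x),x^+-x\rangle+\tfrac12M\gamma^2\le-\gamma\|w\|+\gamma E+\tfrac12M\gamma^2.$$

Finally, $\|\nabla F(x^+)\|\le\|w\|+E+M\gamma$. ∎

The case $\hat F=0$ covers the step of Algorithm 1.

**Lemma 3.** *If $|s_{ij}(x)-\hat s_{ij}(x)|\le\lambda$ for all $j$, then $\mathrm{Sample}(i,x)$ has law $p_i(x)$ and uses $O(e^{2\lambda})$ calls in expectation.*

*Proof.* The acceptance probability lies in $[e^{-2\lambda},1]$, and each trial uses at most three calls. The probability of proposing and accepting $j$ is proportional to $e^{s_{ij}(x)}$. ∎

## Appendix B: Convergence Proof for ‖Cache‖ (Theorem 1)

**Lemma 4.** *Take $\kappa,\eta,\gamma,K$ as in Theorem 1, any $T\ge1$, and $b=\min\{T,\kappa\}$. If the sampler is exact, then Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Moreover,*

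$$\mathbb E\max_{0\le k\le K}\big(F(x^k)-F(x^0)\big)\le\Delta+\tfrac1{52}.$$

*Proof.* Consider Step 2, and write $x=x^{k-1}$ and $x'=x^k$. We have

$$p_{ij}(x)=p_{ij}(x')\,e^{-\delta_j}\,\frac{Z_i(x')}{Z_i(x)},\qquad\frac{Z_i(x')}{Z_i(x)}=\sum_lp_{il}(x)e^{\delta_l}.$$

Since $j$ and $l$ are independent given $i$, the mean of $D$ given the past is $\nabla F(x')-(1-\eta)\nabla F(x)$. Next,

$$D=\eta\nabla s_{ij}(x')+(1-\eta)\big[\nabla s_{ij}(x')-\nabla s_{ij}(x)+(1-e^{\delta_l-\delta_j})\nabla s_{ij}(x)\big].$$

Normalization gives $|\delta_l-\delta_j|\le2G\gamma=2\eta$. Also $L\gamma\le G\eta$ and $e^{2\eta}-1\le3\eta$. Hence $\|D\|\le5G\eta$.

The error $\xi^k=g^k-\nabla F(x^k)$ is zero at the start of each epoch. Within an epoch it equals $(1-\eta)\xi^{k-1}$ plus a conditionally centered term with second moment at most $25G^2\eta^2/b$. Therefore

$$\mathbb E\|\xi^k\|^2\le\frac{25G^2\eta^2}b\sum_{a=0}^{T-1}(1-\eta)^{2a}\le\frac{25G^2\eta^2\min\{T,\kappa\}}b=25G^2\eta^2.$$

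Lemmas 1 and 2 give

$$F(x^{k+1})\le F(x^k)-\gamma\|\nabla F(x^{k+1})\|+X_k,\qquad X_k=2\gamma\|\xi^k\|+3G^2\gamma^2,$$

and $\mathbb EX_k\le13G\eta\gamma\le\gamma\epsilon/2$. Summing over $k$ yields $\mathbb E\|\nabla F(\hat x)\|\le\Delta/(\gamma K)+\epsilon/2\le\epsilon$.

The maximum in the statement is at most $\sum_kX_k$. Its mean is at most $K\gamma\epsilon/2\le\Delta+\gamma\epsilon/2\le\Delta+1/52$. ∎

**Proof of Theorem 1.** Throughout an epoch, $\|x^k-z\|\le T\gamma=\lambda/G$. Lemma 3 therefore applies, and Lemma 4 gives the accuracy.

An epoch costs $O(n+Tbe^{2\lambda})$ calls in expectation. There are two cases.

- If $n\le\kappa^2$, then $\lambda\le1$ and $b=T\le2\sqrt n$. Also $T\gamma\ge\sqrt n\epsilon/(27G^2)$.
- If $n>\kappa^2$, then $be^{2\lambda}\le e^2\sqrt n$ and $T\le\kappa(1+\frac12\log(\sqrt n/\kappa))\le\sqrt n$. Also $T\gamma=\Omega(\log(e+n\epsilon^2/G^2)/G)$.

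In both cases an epoch costs $O(n)$. There are at most $1+2\Delta/(\epsilon T\gamma)$ epochs, which gives the bound. ∎

## Appendix C: Convergence with Cached Jacobians (Theorem 2)

**Lemma 5.** *On the ball of radius $r=1/(5G)$ around $z$, the map $h(\cdot;\omega)$ is $15L$-Lipschitz for every $\omega$, and $\mathbb Eh(x;\omega)=\nabla(F-\hat F)(x)$.*

*Proof.* On this ball, $\|\delta\|_\infty\le1/5$ and $\|\hat\delta\|_\infty\le1/5$. Conditionally on $i$,

$$\mathbb E\big[W(\delta)\nabla s_{ij_0}(x)\big]=\mathbb E\big[e^{\delta_0}\nabla s_{ij_0}(x)\big]\sum_{a\ge0}(1-\mathbb Ee^{\delta_0})^a=\frac{\mathbb E[e^{\delta_0}\nabla s_{ij_0}(x)]}{\mathbb Ee^{\delta_0}}=\nabla\log Z_i(x).$$

The same computation applies to $\hat s$. This proves the formula for the mean.

On the complex polydisc $|\delta_a|\le2/5$ we have $|1-e^{\delta_a}|\le1/2$, so $|W|\le3$ for every $J$. On the real cube $\|\delta\|_\infty\le1/5$, Cauchy's estimates then give

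$$|W'(\delta)[\phi]|\le15\|\phi\|_\infty,\qquad|W''(\delta)[\phi,\chi]|\le300\|\phi\|_\infty\|\chi\|_\infty.$$

With $s=s_{ij_0}$, write

$$h=W(\delta)\big(\nabla s(x)-\nabla s(z)\big)+\big(W(\delta)-W(\hat\delta)\big)\nabla s(z).$$

The first term has Lipschitz constant at most $3L+15G\cdot Lr=6L$.

For the second term, $|\delta_a-\hat\delta_a|\le Lr^2/2$ and $\|\nabla\delta_a-\nabla\hat\delta_a\|\le Lr$. Hence the gradient of $W(\delta)-W(\hat\delta)$ has norm at most $15Lr+300(Lr^2/2)G=45Lr$. Multiplying by $\|\nabla s(z)\|\le G$ gives $9L$. ∎

**Proof of Theorem 2(a).** Since $T\gamma\le r$, every step of an epoch stays in the ball of Lemma 5. There $R=F-\hat F$ is $15L$-smooth, and $\nabla R(z)=0$.

Within an epoch, $g^k-\nabla R(x^k)$ is a martingale that starts at zero and has fewer than $T$ increments. Each increment has second moment at most $(15L\gamma)^2/T$. Thus $\mathbb E\|g^k-\nabla R(x^k)\|\le15L\gamma$. Summing Lemma 2 gives

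$$\mathbb E\|\nabla F(\hat x)\|\le\frac\Delta{\gamma K}+\frac{105}2L\gamma\le\epsilon.$$

Since $\mathbb EJ=1$, an epoch costs $O(n+T^2)=O(n)$ calls in expectation. There are at most $1+2\Delta/(\epsilon T\gamma)$ epochs, and $T\gamma\ge\min\{\sqrt n\epsilon/(105L),\,1/(10G)\}$. ∎

**Proof of Theorem 2(b).** Let $\vartheta=\epsilon\sqrt n/G$, so that $\vartheta\ge G^2/L\ge1$. Keep $\kappa,\eta,\gamma,K$ from Theorem 1, and set

$$\lambda=1+\tfrac12\log\vartheta,\qquad r=\max\left\{\frac\lambda{2G},\sqrt{\frac{2\lambda}L}\right\},\qquad T=\lfloor r/\gamma\rfloor\ge\kappa,\qquad b=\kappa.$$

Within distance $r$ of $z$, the predictions (2) err by at most $\min\{2Gr,Lr^2/2\}\le\lambda$. Lemmas 3 and 4 give the accuracy.

We have $\kappa^2=O(n/\vartheta^2)$, $e^{2\lambda}=e^2\vartheta$ and $Gr=O(\lambda\sqrt\vartheta)=O(\vartheta)$. An epoch therefore costs $O(n+Gr\kappa^2e^{2\lambda})=O(n)$.

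Finally, $\Lambda\le\log(e+\vartheta^3)=O(\lambda)$. Hence $T\gamma=\Omega(r_\star)$, and there are $O(1+\Delta/(\epsilon r_\star))$ epochs. ∎

## Appendix D: Proof of the Lower Bound (Theorem 3)

### D.1 Auxiliary Lemmas

Fix integers $1\le m\le\nu$ and $N,D\ge1$, and a number $\alpha>0$ with $\alpha\sqrt m\le1/6$. In this appendix, $p=m/\nu$ and $\lambda=\log(1/p)$.

**Hidden data.** Write $x=(x_1,\dots,x_N)$, where each block $x_t$ lies in $(\mathbb R^D)^\nu$. For each $t$, draw a uniform $m$-subset $S_t\subseteq[\nu]$. For each $t$ and $j$, draw a uniform unit vector $w_{t,j}$ in the $j$-th copy of $\mathbb R^D$. All draws are independent.

Let $\rho(x_t)=x_t/\sqrt{1+\|x_t\|^2}$. Its first two derivatives are bounded by absolute constants. Define $y_0=1$ and

$$w_t=\frac1{\sqrt m}\sum_{j\in S_t}w_{t,j},\qquad y_t=\langle w_t,\rho(x_t)\rangle,\qquad y_{t,j}=(2-p)\sqrt m\,\mathbf 1_{\{j\in S_t\}}\langle w_{t,j},\rho(x_t)\rangle.$$

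Then $\|w_t\|=1$, $|y_t|\le1$ and $|y_{t,j}|\le2\sqrt m$.

**Gates.** Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Put $\psi_k(y)=\psi(8y-k)$, and define

$$P_t=\sum_{l\ge t}\psi_1(y_l),\qquad a_t=\psi_3(y_{t-1}),\qquad\zeta_t=1-\psi_1(P_t),\qquad\beta_t=\psi_2(y_{t-1})\big(1-\psi_2(P_t)\big).$$

The gate $a_t$ turns on link $t$. The gate $\zeta_t$ splits that link among the keys in $S_t$, and $\beta_t$ raises their weight.

**Functions.** Let $\bar q=2+4\sup\psi_3'$ and $R=\sqrt{2\bar q}\ge2$. Define

$$\Phi=\sum_{t=1}^N\Big[4\alpha+\log\big(1-\alpha a_t(1+y_t)\big)+\frac\alpha R\sqrt{1+\|x_t\|^2}\Big],$$

$$V_{t,j}=\frac{\exp(\lambda\beta_t\mathbf 1_{\{j\in S_t\}})}{1-p+pe^{\lambda\beta_t}},\qquad \varphi_{t,j}=\log V_{t,j}+\log\frac{1-\alpha a_t\big(1+(1-\zeta_t)y_t+\zeta_ty_{t,j}\big)}{1-\alpha a_t(1+y_t)},$$

$$\sigma_j=\Phi+\sum_{t=1}^N\varphi_{t,j}\qquad(j\in[\nu]).$$

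The numerator and denominator in the last logarithm lie in $[1/2,3/2]$, so all these functions are smooth.

**Lemma 6.** *There is an absolute constant $C_0\ge1$ such that:*

1. *$\frac1\nu\sum_je^{\sigma_j}=e^\Phi$, $\Phi\ge0$ and $\Phi(0)\le5\alpha N$;*
2. *$\|\nabla\sigma_j\|\le C_0(\lambda+\alpha\sqrt m+\alpha\sqrt N)$ and $\|\nabla^2\sigma_j\|\le C_0(\lambda+\alpha\sqrt m)$;*
3. *$\|\nabla\Phi(x)\|\ge\alpha/C_0$ whenever $y_N<1/2$.*

*Proof.* The functions $\beta_t$ and $\varphi_{t,j}$ vanish outside the closed set $\mathcal K_t=\{y_{t-1}\ge1/4,\ P_t\le3/8\}$. These sets are pairwise disjoint, because $y_{t-1}\ge1/4$ forces $P_{t'}\ge1$ for all $t'<t$. So at each point at most one index $t$ contributes to $\sum_t\varphi_{t,j}$ and its derivatives.

(1) We have

$$e^{\varphi_{t,j}}=V_{t,j}\left(1-\frac{\alpha a_t\zeta_t(y_{t,j}-y_t)}{1-\alpha a_t(1+y_t)}\right),\qquad\frac1\nu\sum_jV_{t,j}=1.$$

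If $a_t\zeta_t\ne0$, then $\beta_t=1$. In that case $V_{t,j}=1/(p(2-p))$ for $j\in S_t$, and so $\frac1\nu\sum_jV_{t,j}y_{t,j}=y_t$. Hence $\frac1\nu\sum_je^{\varphi_{t,j}}=1$ in all cases, which proves the identity. The bounds on $\Phi$ follow from $-4\alpha\le\log(1-\alpha a_t(1+y_t))\le0$.

(2) Each summand of $\Phi$ involves at most two consecutive blocks and has gradient and Hessian $O(\alpha)$. Thus $\|\nabla\Phi\|=O(\alpha\sqrt N)$ and $\|\nabla^2\Phi\|=O(\alpha)$.

We use twice that a nonnegative $M$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Mg$. Applied to $\psi_1$, this gives $\|\nabla P_t\|^2=O(P_t)$, which is $O(1)$ on $\mathcal K_t$. The Hessian of $P_t$ is block diagonal and $O(1)$. Hence $a_t$, $\zeta_t$ and $\beta_t$ have gradient and Hessian $O(1)$ on $\mathcal K_t$. For $\beta_t$ this holds everywhere. It follows that the second logarithm in $\varphi_{t,j}$ has gradient and Hessian $O(\alpha\sqrt m)$.

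For the first logarithm, put $\pi=pe^{\lambda\beta_t}/(1-p+pe^{\lambda\beta_t})$, so that $\pi\le e^{-\lambda(1-\beta_t)}$. Then

$$\nabla\log V_{t,j}=\lambda(\mathbf 1_{\{j\in S_t\}}-\pi)\nabla\beta_t,$$

$$\nabla^2\log V_{t,j}=\lambda(\mathbf 1_{\{j\in S_t\}}-\pi)\nabla^2\beta_t-\lambda^2\pi(1-\pi)\nabla\beta_t\nabla\beta_t^\top.$$

The same inequality applied to $1-\beta_t$ gives $\|\nabla\beta_t\|^2=O(1-\beta_t)$. Since $\lambda^2(1-\beta_t)e^{-\lambda(1-\beta_t)}\le\lambda$, both derivatives are $O(\lambda)$.

(3) Let $t$ be the first index with $y_t<1/2$, so that $a_t=1$. Write $y=y_t$, $\rho=\rho(x_t)$ and $s=\sqrt{1+\|x_t\|^2}$. Then $\nabla_{x_t}\Phi=\alpha g$, where

$$g=-q\,\frac{w_t-y\rho}s+\frac\rho R,\qquad q=\frac1{1-\alpha(1+y)}+\frac{\psi_3'(y)(1+y_{t+1})}{1-\alpha a_{t+1}(1+y_{t+1})}\in[1,\bar q].$$

The second term of $q$ is absent if $t=N$. Using $y^2\le\|\rho\|^2=1-s^{-2}$, we obtain

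$$\langle g,w_t\rangle=-\frac{q(1-y^2)}s+\frac yR,\qquad\langle g,\rho\rangle=-\frac{qy}{s^3}+\frac{1-s^{-2}}R.$$

- If $s\le R$ and $y\le0$, then $\langle g,w_t\rangle\le-R^{-3}$.
- If $s\le R$ and $0<y<1/2$, then $\langle g,w_t\rangle\le-1/(4R)$.
- If $s>R$, then $\langle g,\rho\rangle\ge3/(4R)-\bar q/(2R^3)=1/(2R)$.

In every case $\|g\|\ge R^{-3}$. ∎

**Lemma 7.** *Let $Q=N\nu/4096$ and $D\ge1024N(Q+1)$. Suppose an algorithm makes at most $Q/8$ value-and-gradient calls to the $\sigma_j$ in expectation. Then its output satisfies $y_N<1/8$ with probability at least $3/8$.*

*Proof.* Consider the open set $\mathcal O_t=\{y_l<1/8\text{ for all }l\ge t\}$. On it, $P_t=0$, $\zeta_t=1$, and $a_l=\beta_l=0$ for $l>t$. The two occurrences of $\log(1-\alpha a_t(1+y_t))$ in $\sigma_j$ cancel. Let $\sigma_j^t$ be the function defined on the whole space by the resulting formula. It agrees with $\sigma_j$ on $\mathcal O_t$. It depends only on the hidden data of blocks $1,\dots,t-1$, on $\mathbf 1_{\{j\in S_t\}}$, and on $w_{t,j}$.

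We simulate the algorithm for at most $Q$ calls, in stages $t=1,\dots,N$. In stage $t$, a call to index $j$ reveals $\mathbf 1_{\{j\in S_t\}}$ and $w_{t,j}$, and it is answered using $\sigma_j^t$. Once at least $m/256$ members of $S_t$ have been revealed, all data of block $t$ are revealed and the stage ends. The simulation stops if stage $N$ ends.

*The stages are long.* In each stage, the membership bits of newly queried indices are draws without replacement from $\nu$ items, of which $m$ are marked. By Markov's inequality, a given stage ends within $\nu/2048$ calls with probability at most $1/8$. If all $N$ stages end within $Q$ calls, then at least $N/2$ of them are this short. By Markov's inequality again, this has probability at most $1/4$.

*The simulation is faithful.* Consider a query or output point chosen during stage $t$, and fix $l\ge t$. The revealed vectors contribute less than $1/16$ to $y_l$, because fewer than $m/256$ of the orthonormal summands of $w_l$ are known.

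Condition on the history and on all the sets $S_1,\dots,S_N$. The unrevealed vectors remain independent and uniform, so their contribution to $y_l$ has second moment at most $1/D$. It reaches $1/16$ with probability at most $256/D$.

We take a union bound over at most $Q+1$ points and $N$ blocks. With probability at least $3/4$, every point chosen during stage $t$ lies in $\mathcal O_t$, for every $t$. On that event, induction over the calls shows that the simulated and real runs agree.

Finally, the real run halts within $Q$ calls with probability at least $7/8$. With probability at least $1-\frac14-\frac14-\frac18$, its output therefore lies in some $\mathcal O_t$ with $t\le N$. ∎

### D.2 Proof of Theorem 3

**Lemma 8.** *Assume (3) and let $\nu=\lfloor n/2\rfloor$. There are random $G$-Lipschitz, $L$-smooth functions $\sigma_1,\dots,\sigma_\nu$ such that $\Phi=\log(\frac1\nu\sum_je^{\sigma_j})$ satisfies $\Phi\ge0$ and $\Phi(0)\le\Delta$. For an absolute constant $c'>0$, every algorithm with at most $c'Q_\star$ expected calls outputs a point with $\|\nabla\Phi\|\ge15\epsilon$ with probability at least $3/8$.*

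*Proof.* By rescaling $x$ we may assume $L=1$ and $G\ge1$. Then $1\le r_\star\le\Lambda\le3\log n$.

Let $A=45C_0^2$. Fix an absolute constant $\theta\in(0,1)$ so small that $A\theta B\le1/6$, where $B=4+2\log(1/\theta)$. We take $c$ small in terms of these constants. Set

$$m=\min\left\{\nu,\left\lfloor\frac{\theta^2}{\epsilon^2\Lambda^2}\right\rfloor\right\},\qquad\ell=\begin{cases}A\epsilon\sqrt\nu,&m=\nu,\\3C_0\max\{(1+\lambda)/G,\sqrt{1+\lambda}\},&m<\nu,\end{cases}$$

$$\alpha=15C_0\epsilon\ell,\qquad N=\left\lfloor\frac\Delta{A^2\epsilon\ell}\right\rfloor.$$

Condition (3) gives $m\ge1$. We use the functions $\sigma_j(x/\ell)$ from Section D.1, with $D$ as in Lemma 7.

*Bounds on $\ell$.* If $m=\nu$, then $\lambda=0$ and $\ell\le A\theta\le1$.

If $m<\nu$, then $\lambda\le\log(n\epsilon^2\Lambda^2/\theta^2)$, so $1+\lambda\le B\Lambda$. In this case $\epsilon\sqrt n\,\Lambda>\theta$ as well. This forces $\epsilon\sqrt n\ge\theta/2$, and hence $\Lambda\le1+\epsilon\sqrt n=O(\epsilon\sqrt n)$.

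Thus, in both cases,

$$\epsilon\Delta\le\min\{\epsilon\sqrt n,1\}\le\ell\le3C_0Br_\star,\qquad\ell=O(\epsilon\sqrt n). \tag{4}$$

*Validity of the instance.* Since $\epsilon\sqrt m\le\theta/\Lambda$, (4) gives $\alpha\sqrt m\le A\theta B\le1/6$. By (3) and (4), we have $N\ge1$ and $A\epsilon\sqrt N\le1$. Also $A\epsilon\sqrt m\le\min\{1,\ell\}$ and $5\alpha N\le\Delta$.

Using $C_0\alpha=A\epsilon\ell/3$, Lemma 6(2) bounds the rescaled gradients by $G/3+1/3+1/3\le G$. It bounds the rescaled Hessians by $1/9+1/3\le1$.

*Hardness.* By Lemma 6(3), the rescaled $\Phi$ has gradient norm at least $\alpha/(C_0\ell)=15\epsilon$ whenever $y_N<1/2$. By (4),

$$N\nu=\Omega\left(n+\frac{n\Delta}{\epsilon\ell}\right)=\Omega(Q_\star).$$

Lemma 7 completes the proof. ∎

To prove Theorem 3, take $x^0=0$ and scalar embeddings. For $i\le\nu$, set $u_i=0$ and $v_i=\sigma_i$. For $i>\nu$, set $u_i=1$ and $v_i=0$. Every logit is either $0$ or some $\sigma_j$, so Assumption 2 holds. Moreover,

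$$F=\frac\nu n\log n+\frac{n-\nu}n\log\big(n-\nu+\nu e^\Phi\big).$$

For $\Phi\ge0$, the derivative of the right side with respect to $\Phi$ lies in $[1/5,1]$. Hence Assumption 1 holds, and $\|\nabla F\|\ge\|\nabla\Phi\|/5$.

An algorithm with at most $c'Q_\star$ expected calls on every instance therefore has $\mathbb E\|\nabla F(\hat x)\|\ge\frac38\cdot3\epsilon>\epsilon$ on the random instance. It must then fail on some fixed instance. ∎

## Appendix E: Proof of Corollary 1

**Upper bound.** Lemmas 1 and 2 of Khirirat et al. (2024), applied to a single nonnegative component, state that

$$\|\nabla f_j(x)-\nabla f_j(y)\|\le(L_0+L_1\|\nabla f_j(y)\|)\,e^{L_1\|x-y\|}\|x-y\|,\qquad\|\nabla f_j\|\le8L_1f_j+L_0/L_1.$$

Put $s_j=\log(f_j+H)$. Then $\|\nabla s_j\|\le8L_1$. At every point, the local Lipschitz constant of $\nabla s_j$ is at most

$$\frac{L_0+L_1\|\nabla f_j\|}{f_j+H}+\|\nabla s_j\|^2\le73L_1^2.$$

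So the array $s_{ij}=s_j$ satisfies Assumption 2 with $G=9L_1$ and $L=G^2$. The corresponding objective is $F=\log(n(f+H))$, and its gap is at most $\Delta/H\le1$.

Appendix B uses the encoder structure only to bound the cost of a rebuild by $O(n)$ calls and the cost of a logit and its gradient by $O(1)$ calls. Both bounds hold here.

Run Algorithm 1 with accuracy $\epsilon'=\epsilon/(16e^9H)$, or return $x^0$ if $\epsilon'>G$. By Lemma 4 and Markov's inequality, with probability at least $3/4$ we have both $\|\nabla F(\hat x)\|\le8\epsilon'$ and $F(\hat x)\le F(x^0)+9$. On that event,

$$\|\nabla f(\hat x)\|=(f(\hat x)+H)\|\nabla F(\hat x)\|\le2e^9H\cdot8\epsilon'=\epsilon.$$

Theorem 1 gives the number of calls.

**Lower bound.** Apply Lemma 8 with $G=\sqrt L=M:=L_1/3$, gap $\Delta/H$ and accuracy $\epsilon/H$. Condition (3) holds. Add a scalar variable $t$, start at the origin, and define the $n=2\nu$ components

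$$f_{j,\pm}(x,t)=\tfrac H2\exp\big(\sigma_j(x)-\Phi(0)\pm Mt\big).$$

The exponent has gradient norm in $[M,\sqrt2M]$ and Hessian norm at most $M^2$. Hence $\|\nabla^2f_{j,\pm}\|\le L_1\|\nabla f_{j,\pm}\|$, which implies the required generalized smoothness.

The average is $f=\frac H2e^{\Phi(x)-\Phi(0)}\cosh(Mt)$. It satisfies $f(0)+L_0/L_1^2\le H$ and $f(0)-\inf f\le\Delta$. Moreover, $\|\nabla f\|\ge\frac H{2e}\|\nabla\Phi\|$.

By Lemma 8, an algorithm with at most $c'Q_\star$ expected calls has $\|\nabla f(\hat x)\|\ge15\epsilon/(2e)>\epsilon$ with probability at least $3/8$. For these parameters, $Q_\star$ has the order stated in the corollary. ∎
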